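# Identifiability order and the exact trade-off between numerical error and measurement error in partially observed ordinary differential equation models with time-varying coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the constant parameters of a nonlinear ordinary differential equation (ODE) with hidden states and unknown time-varying coefficients. The statistician has $n$ noisy measurements and may evaluate the $r$-times differentiable vector field at most $m$ times. We show that the local minimax risk over all adaptive randomized procedures is of order
$$
(n^{-1/2})^{\gamma}\,\max(n^{-1/2},m^{-r-1/2})^{1-\gamma},\qquad \gamma=\frac{2r}{2r+3}\Big(\frac r{r+1}\Big)^{k-1}.
$$
Here $k$ is the number of output derivatives needed to identify the model once the time-varying coefficients are eliminated. Measurement error and numerical error thus combine through a geometric mean, with weights fixed by structural identifiability. The rate is attained by solving the ODE on a Cantor-like mesh with $k$ scales.

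The result holds in small neighborhoods of a smooth reference model satisfying explicit rank conditions, for equispaced Gaussian measurements. The time-varying coefficients must act nondegenerately on the first derivatives of the outputs and have smoothness $s$ with $\max(2,k-1)\le s\le r+1$. We also require $r\ge\max(3,2k)$ and $m\ge(\log n)^3$.

## 1. Introduction

ODE models in viral dynamics, pharmacokinetics and epidemiology usually contain states that cannot be measured and rates that drift over time. They seldom have closed-form solutions. The accuracy of a parameter estimate therefore depends both on the amount of data and on the amount of computation.

We consider the model
$$
X'(t)=F\{t,X(t),\beta,\eta(t)\},\qquad X(0)=\xi,\qquad t\in[0,1]. \tag{1.1}
$$
Only the first $q$ of the $K$ states are measured. The target is $\beta\in\mathbb R^d$. The initial value $\xi$ and the function $\eta:[0,1]\to\mathbb R^e$ are unknown, and $0\le e<q$. The case $e=0$ is a model with constant parameters only.

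Xue, Miao and Wu (2010) analyzed least squares and spline sieve estimators for (1.1) under both sources of error. For a solver of order $p$, their sufficient condition for negligible numerical error is a step size $O(n^{-\lambda})$ with $\lambda>1/\min(p,4)$. They stressed the need to understand the trade-off between the two errors when computation is costly.

For constant parameters, Bhaumik and Ghosal (2017) obtained efficient Bayesian estimators using the fourth-order Runge–Kutta method with a number of steps growing faster than $n^{1/8}$. Conrad et al. (2017) represented solver error probabilistically. Song et al. (2026) gave additive error bounds for learning time-dependent terms. Smoothing methods avoid the solver [Brunel (2008), Liang and Wu (2008), Gugushvili and Klaassen (2012)], although they still evaluate $F$ along an estimated path. None of these results says what the best procedure can achieve with a given budget.

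The corresponding question for the forward problem is settled. With $m$ evaluations of a $C^r$ vector field, the optimal randomized error in solving an ODE is of order $m^{-r-1/2}$ [Kacewicz (2004, 2006), Heinrich and Milla (2008), Daun (2011)], as it is for integration [Bakhvalov (1959)]. One might therefore expect the estimation risk to be $n^{-1/2}+m^{-r-1/2}$.

We show that the risk is of smaller order whenever numerical error dominates. Under the conditions listed in the abstract, we determine it up to constants. The answer is a hierarchy of rates indexed by the order of differentiation $k$ used in identifiability analysis. Each additional derivative multiplies the exponent $\gamma$ by $r/(r+1)$. Hidden states and time-varying coefficients affect the rate only through $k$.

Section 2 defines the order of identifiability. Section 3 gives the estimator and the matching bounds. Section 4 contains examples and Section 5 a discussion. Proofs are in the Appendix.

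## 2. Identifiability of partially observed ODE models

Fix a reference model $(F^0,\xi^0,\beta^0,\eta^0)$ with solution $X^0$. Write $X=(X_1,X_2)$ and $F=(F_1,F_2)$, where $X_1$ consists of the first $e$ states. The outputs are $X_1$ and $HX_2$, where $H$ selects the first $q-e$ coordinates. We assume the following.

**A1.** $F^0$ and $\eta^0$ are smooth and bounded, with bounded derivatives of every order.

**A2.** The $e\times e$ matrix $\partial_\eta F_1^0$ is invertible along the reference path.

Boundedness in A1 can be arranged by a cutoff away from the path. Condition A2 is void when $e=0$.

As in the differential algebra approach [Ljung and Glad (1994)], we first eliminate $\eta$. For $v=(v_0,v_1)$, let $\Gamma(t,x,\beta,v)$ be the local solution $\eta$ of $F_1\{t,(v_0,x),\beta,\eta\}=v_1$. Put $G=F_2\{t,(v_0,x),\beta,\Gamma\}$. Then $X_2$ solves the *reduced system*
$$
x'=G\{t,x,\beta,v(t)\},\qquad v=(X_1,X_1'), \tag{2.1}
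$$
whose input $v$ is determined by the outputs.

Let $z=(x,\beta)$. Along the reference path define
$$
\mathcal A(t)=\begin{pmatrix}\partial_xG^0&\partial_\beta G^0\\0&0\end{pmatrix},\qquad M_0=(H,0),\qquad M_{j+1}=M_j'+M_j\mathcal A .
$$
Thus $M_j(t)$ is the Jacobian of the $j$th time derivative of $Hx$ with respect to $z(t)$. These are the observability matrices of Silverman and Meadows (1967).

**Definition 1.** The reference model has *order of identifiability* $k\ge1$ if the next two conditions hold.

**A3.** There are times $T_1,\dots,T_A\in(0,1)$ for which the following linear map is injective:
$$
J:(x_1,\dots,x_A,\beta)\longmapsto\big(M_j(T_a)(x_a,\beta)\big)_{0\le j\le k,\ 1\le a\le A}.
$$

**A4.** There is a smooth curve $V(t)=(V^x(t),V^\beta)$, with $V^\beta\neq0$ constant, such that $M_jV\equiv0$ on $[0,1]$ for $0\le j\le k-1$.

Condition A3 says that $k$ derivatives of the outputs at finitely many times determine $\beta$ and the states at those times. Condition A4 says that $k-1$ derivatives do not determine $\beta$, to first order. At most one $k$ satisfies both.

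To obtain a criterion for existence, let $O_j(t)$ consist of the first $K-e$ columns of the stacked matrices $M_0(t),\dots,M_j(t)$.

**Proposition 1.** *Assume A1 and A2. Suppose that every $O_j(t)$ has maximal rank for all $t$, and that*
$$
V'=\mathcal AV\ \text{ and }\ M_0V\equiv0\quad\text{imply}\quad V\equiv0. \tag{2.2}
$$
*Then the order of identifiability exists. It equals $j_0$ or $j_0+1$, where $j_0=\lceil (K-e)/(q-e)\rceil-1$.*

Condition (2.2) is nonsingularity of the Fisher information of the reduced system with its input known. For a fully observed model the rank condition is automatic, and (2.2) gives $k=1$.

## 3. ODE models with a limited number of evaluations

### 3.1. Measurement model and estimator

We observe
$$
Y_i=(Y_{1i},Y_{2i})=\big(X_1(t_i),HX_2(t_i)\big)+\sigma\epsilon_i,\qquad t_i=i/n,\quad 1\le i\le n,
$$
where the $\epsilon_i$ are independent standard normal vectors and $\sigma>0$. For positive integers $r,s$ and $\rho>0$, let $\mathcal M_\rho$ be the class of models with
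$$
\|F-F^0\|_{C^r}\le\rho,\qquad \|\eta-\eta^0\|_{C^s}\le\rho,\qquad |\xi-\xi^0|\le\rho,\qquad|\beta-\beta^0|\le\rho .
$$

A procedure knows $\mathcal M_\rho$ and the data, and may evaluate $F$ exactly at $m$ points. Each point may depend on the data, on earlier values and on a random seed. Only evaluations of $F$ are charged. The minimax risk over these procedures is
$$
R(n,m)=\inf_{\hat\beta}\ \sup_{\mathcal M_\rho}E|\hat\beta-\beta| .
$$

To construct the estimator, first reduce $m$ to $\lfloor n^{1/(2r+1)}\rfloor$ if it is larger. Put $\mu=m^{-r-1/2}$ and define scales $\ell_1\le\dots\le\ell_k\le1$ by
$$
\ell_1=(n^{-1/2}/\mu)^{2/(2r+3)},\qquad \ell_{j+1}=\ell_j^{\,r/(r+1)}.
$$
Set $\delta_0=(n\ell_1)^{-1/2}$ and $\delta_j=\mu\ell_j^r$ for $j\ge1$. With $\gamma$ as in the abstract,
$$
\delta_{j-1}=\ell_j\delta_j=\mu\ell_j^{r+1}\quad(1\le j\le k),\qquad \delta:=\delta_k=n^{-\gamma/2}\mu^{1-\gamma}. \tag{3.1}
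$$
Let $L_j=\kappa\ell_j$, where $\kappa$ is a small constant.

*Step 1: estimate the input.* Put $s_0=\max(2,k-1)$ and $b=(n^{-1/2}\log n)^{2/(2s_0+3)}$. Let $\mathcal K$ be a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,s_0+1$. Set
$$
\hat X_1(t)=\frac1{nb}\sum_iY_{1i}\,\mathcal K\Big(\frac{t-t_i}b\Big),\qquad \hat v=(\hat X_1,\hat X_1').
$$

*Step 2: take differences at $k$ scales.* Let $w$ be a smooth probability density supported in $(0,1)$. Set
$$
\hat\Lambda_0(t)=\frac1{nL_1}\sum_i w\Big(\frac{t_i-t}{L_1}\Big)Y_{2i},\qquad
\hat\Lambda_j(t)=\frac{\hat\Lambda_{j-1}(t+L_j)-\hat\Lambda_{j-1}(t)}{L_j}.
$$

*Step 3: compute their model counterparts.* Let $\phi_{t,t'}(z)$ be the flow of (2.1) with input $\hat v$, with $\beta$ carried along as a constant. Define
$$
\begin{aligned}
\Lambda_0(t,z)&=\int_0^1w(u)\,M_0\,\phi_{t,t+L_1u}(z)\,du,\\
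\Lambda_j(t,z)&=\frac{\Lambda_{j-1}\{t+L_j,\phi_{t,t+L_j}(z)\}-\Lambda_{j-1}(t,z)}{L_j}.
\end{aligned}\tag{3.2}
$$
Let $\tilde\Lambda_j^{\nu}$ be obtained by replacing each flow in this recursion with a fresh $\nu$-step run of the randomized solver in Lemma 1 of the Appendix. Every run uses the same number of steps, whatever the length of its interval. The finest steps are therefore concentrated on $2^k$ short intervals, arranged as in a Cantor construction.

*Step 4: match.* For $\zeta=(x_1,\dots,x_A,\beta)$, write $\Lambda(\zeta)=(\Lambda_j\{T_a,(x_a,\beta)\})_{j,a}$. Define $\hat\Lambda$ and $\tilde\Lambda^\nu$ likewise. Start at the reference value $\zeta^0$, and for $i=\lceil\log_2n\rceil,\dots,2,1$ update
$$
\zeta\leftarrow\Pi\big[\zeta+J^+\{\hat\Lambda-\tilde\Lambda^{\nu_i}(\zeta)\}\big],\qquad \nu_i=\lceil c_0m/i^2\rceil . \tag{3.3}
$$
Here $J^+$ is a left inverse of $J$, and $\Pi$ projects onto the ball of radius $C_0\rho$ about $\zeta^0$. The constant $c_0$ is small and $C_0$ is large.

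The estimator $\hat\beta$ is the last component of the final iterate. If an operation is undefined or would exceed the budget, set $\hat\beta=\beta^0$. The use of a separate state at each $T_a$ comes from multiple shooting [Bock (1981)].

### 3.2. Asymptotic properties

Define
$$
\Delta(n,m)=n^{-\gamma/2}\max(n^{-1/2},m^{-r-1/2})^{1-\gamma},\qquad \gamma=\frac{2r}{2r+3}\Big(\frac r{r+1}\Big)^{k-1}.
$$
Constants below may depend on the reference model and on $r,s,\rho,\sigma$, but not on $n$ or $m$.

**Theorem 3.1.** *Assume A1–A3, $r\ge\max(3,k)$ and $s\ge\max(2,k-1)$. For every sufficiently small $\rho$, all large $n$ and all $m\ge(\log n)^3$, the estimator of Section 3.1 uses at most $m$ evaluations and satisfies*
$$
\sup_{\mathcal M_\rho}E|\hat\beta-\beta|\le C\,\Delta(n,m).
$$

**Theorem 3.2.** *Assume A1, A2, A4, $r\ge2k$ and $s\le r+1$. For every $\rho>0$ there is $c>0$ such that, for all large $n$ and all $m\ge(\log n)^3$,*
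$$
R(n,m)\ge c\,\Delta(n,m).
$$

Together these give the main result.

**Theorem 3.3.** *Suppose that the reference model satisfies A1 and A2 and has order of identifiability $k$. Let $r\ge\max(3,2k)$ and $\max(2,k-1)\le s\le r+1$. For every sufficiently small $\rho$,*
$$
R(n,m)\asymp\Delta(n,m)
$$
*as $n\to\infty$, uniformly in $m\ge(\log n)^3$.*

**Remark 1.** Under the conditions of Theorem 3.3, the root-$n$ rate is attainable if and only if $m\gtrsim n^{1/(2r+1)}$. This is the total budget, including the search over parameters. It does not depend on the smoothness of $\eta$ within the stated range. For $s<r$ it is of smaller order than $n^{1/(2s+1)}$, the number of spline knots suggested by Xue, Miao and Wu (2010).

**Remark 2.** Below that threshold, data substitute for computation. With only $\lceil(\log n)^3\rceil$ evaluations, the risk is already $o(n^{-\gamma/2})$.

No such substitution is possible for $\eta$ itself when $e\ge1$ and $s\le r$. Take $F=F^0\{t,x,\beta,\eta+g(t)\}$ and the coefficient $\eta^0-g$. Let $g$ be a sum of $2m$ disjoint bumps of width $1/(2m)$ and height $cm^{-r}$, with independent random signs. The data do not depend on $g$, and at least $m$ signs remain unseen. Hence the $L^1$ risk for $\eta$ is at least $c'm^{-r}$ for every $n$.

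**Remark 3.** The proof of Theorem 3.2 applies even if an evaluation at time $t$ reveals the whole function $F(t,\cdot)$. The condition $r\ge2k$ is used only to bound a linearization error. It can be dropped if the reduced reference system is affine in $(x,\beta)$.

## 4. Examples

*Every order occurs.* For $y^{(k)}=\beta$, written as a first-order system with only $y$ observed, the order is $k$. More generally, suppose that Proposition 1 applies and $q-e=1$. Then $O_{K-e-1}$ is square and invertible, so $k=K-e$.

Unknown coefficients can therefore raise the order substantially. Under Proposition 1, a model with six states and two outputs has $k\le3$ when $e=0$, and $k=5$ when $e=1$.

*HIV dynamics.* In terms of viral load $y_1$, total CD4 count $y_2$ and the unobserved infected count $y_3$, the model studied by Xue, Miao and Wu (2010) is
$$
y_1'=Nd_2y_3-cy_1,\qquad y_2'=\lambda-d_1y_2+(d_1-d_2)y_3,\qquad y_3'=\iota\,(y_2-y_3)y_1-d_2y_3 .
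$$
Take the death rates $d_1,d_2$ as known, with $Nd_2\ne0$. In each case below, assume (2.2) for the model in question, and let $r=4$ and $(\log n)^3\le m\le n^{1/9}$.

Suppose first that the infection rate $\iota$ is constant and $\beta=(\lambda,N,c,\iota)$. Then $O_1$ is injective, but $\iota$ is absent from the first derivatives of the outputs. So $k=2$, and
$$
R(n,m)\asymp n^{-16/55}m^{-207/110}.
$$

If instead $\iota$ is an unknown function, we may regard $y_3$ as the time-varying coefficient in the first two equations. That two-state model, with $\beta=(\lambda,N,c)$, satisfies A2 and has $k=1$. For $2\le s\le5$,
$$
R(n,m)\asymp n^{-4/11}m^{-27/22}.
$$

## 5. Discussion

Identifiability analysis is normally used to decide whether estimation is possible. Theorem 3.3 shows that its order of differentiation also fixes the exchange rate between observations and evaluations.

The mechanism is a recursion. Suppose that one derivative of the output is matched with error $\delta_{j-1}$. Differencing over a length $\ell$ matches the next derivative with error $\delta_{j-1}/\ell+\mu\ell^r$. Optimizing each length separately gives (3.1). The lower bound shows that no procedure improves on this recursion.

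Several limits should be kept in mind. The theory is local and does not address the search for a starting neighborhood. It counts evaluations of $F$ rather than arithmetic, so it is most relevant when $F$ is expensive. The class allows $F$ to depend on time, and smaller classes, such as analytic vector fields, may permit faster rates. We have not treated general models in which A2 fails, the lower bound for nonlinear models with $r<2k$, or optimal constants.

## Appendix: Proofs

Throughout, $C$ denotes constants that may change from line to line. For every smooth curve $V$,
$$
M_i(\mathcal AV-V')=M_{i+1}V-(M_iV)'. \tag{A.1}
$$

**Proof of Proposition 1.** Call a curve *invisible to order $j$* if it is as in A4 and is annihilated by $M_0,\dots,M_j$. For $j<j_0$, the matrix $O_j$ is surjective. A smooth right inverse then gives an invisible curve for any $V^\beta\ne0$.

For $j\ge j_0$, the matrix $O_j$ is injective. Let $E_j(t)$ be the space of $\beta$-components of vectors annihilated by $M_0(t),\dots,M_j(t)$. There are two cases.

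- If $\bigcap_{0<t<1}E_j(t)=\{0\}$, then finitely many times already give a trivial intersection. Hence A3 holds at order $j$.
- Otherwise, a smooth left inverse of $O_j$ gives a curve invisible to order $j$.

The second case always occurs for $j=0$. It cannot occur for $j=j_0+1$. Indeed, $\mathcal AV-V'$ would have zero $\beta$-component, and by (A.1) it would be annihilated by $M_0,\dots,M_{j_0}$. It would therefore vanish, contrary to (2.2). The least $j\ge j_0$ for which the first case occurs is the required $k$. ∎

### A.1. The upper bound

Fix $T_a$, and let $N_a$ be the inverse of $\partial_\eta F_1^0$ at the reference point at that time. For small $\rho$, and for $(t,x,\beta,v)$ in a fixed neighborhood of that point, the map
$$
\eta\longmapsto\eta+N_a\big[v_1-F_1\{t,(v_0,x),\beta,\eta\}\big] \tag{A.2}
$$
is a $1/4$-contraction of a fixed ball. Its fixed point is $\Gamma$. By the implicit function theorem, $\|G-G^0\|_{C^r}\le C\rho$ on this neighborhood.

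All paths below stay within $O(\rho+\kappa)$ of the reference point. They therefore remain in the neighborhood when $\rho$ and $\kappa$ are small. When $e=0$, all statements about $\Gamma$, $v$ and $\hat X_1$ are void.

The first lemma adapts the control variate method of the randomized solvers cited in Section 1. It allows an implicit vector field and an input that is only Lipschitz.

**Lemma 1.** *Let $v$ be a known input with Lipschitz constant at most $C$. Consider (2.1) on an interval of length $L\le\kappa$, starting near the reference point. For each $\nu\ge1$, a randomized method using at most $C\{\nu+\log(\nu/L)\}$ evaluations of $F$ returns a path $\tilde x$ such that*
$$
\sup_t\big(E|\tilde x(t)-x(t)|^2\big)^{1/2}\le CL^{r+1}\nu^{-r-1/2}.
$$
*The path stays within $CL$ of its initial value.*

**Proof.** Use nodes $u_i$ with spacing $h=L/\nu$. At $u_i$ we keep a state $x_i$ and a value $\eta_i$ within $Ch$ of $\Gamma\{u_i,x_i,\beta,v(u_i)\}$. The first such value takes $O(\log(1/h))$ iterations of (A.2). The states constructed below satisfy $|x_{i+1}-x_i|\le(\|G\|_\infty+2)h$. So $\Gamma$ moves by $O(h)$ per step, and one iteration per step preserves the bound.

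With $\beta$ fixed, interpolate $F$ by a tensor product polynomial $\hat F$ on a cube of side $C_1h$ centered at $(u_i,(v_0(u_i),x_i),\eta_i)$. This takes a bounded number of evaluations and gives
$$
|\hat F-F|\le Ch^r,\qquad|\nabla\hat F-\nabla F|\le Ch^{r-1}
$$
on the cube.

Consider $t\in[u_i,u_{i+1}]$ and $|x-x_i|\le(\|G\|_\infty+1)h$. For $C_1$ large, the cube contains all points $(t,(v_0(t),x),\eta)$ with $\eta$ within $h$ of $\Gamma$. For $\kappa$ small, the version of (A.2) built from $\hat F$ is a $1/2$-contraction there, and it moves $\Gamma$ by $O(h^r)$. Eliminating $\eta$ from $\hat F$ thus gives $\hat\Gamma$ and $\hat G$ within $Ch^r$ of $\Gamma$ and $G$.

Let $p$ solve $p'=\hat G\{t,p,\beta,v(t)\}$ with $p(u_i)=x_i$. This needs no further evaluations. Put $\tilde x=p$ on $[u_i,u_{i+1})$, and $\tilde x(u_\nu)=x_\nu$ at the end. Draw $U$ uniformly from the step and set
$$
x_{i+1}=p(u_{i+1})+h\,(G-\hat G)\{U,p(U),\beta,v(U)\}.
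$$
The value of $G$ here is computed from $\hat\Gamma$ by one Newton step, using the residual of $F_1$ and the Jacobian of $\hat F_1$. This takes two evaluations and has error $O(h^{2r-1})=O(h^{r+1})$.

Let $x^{(i)}$ be the exact solution starting from $(u_i,x_i)$. Then $|p-x^{(i)}|\le Ch^{r+1}$ on the step. Given the past, $x_{i+1}-x^{(i)}(u_{i+1})$ is bounded by $Ch^{r+1}$. Its conditional mean is
$$
\int_{u_i}^{u_{i+1}}\big[G\{t,p,\beta,v\}-G\{t,x^{(i)},\beta,v\}\big]dt+O(h^{r+2})=O(h^{r+2}).
$$
It follows that
$$
E|x_{i+1}-x(u_{i+1})|^2\le(1+Ch)E|x_i-x(u_i)|^2+Ch^{2r+2}.
$$
The mean squared error is therefore at most $C\nu h^{2r+2}$, at the nodes and between them. ∎

The second lemma uses the plug-in property of higher-order kernels [Goldstein and Messer (1992)].

**Lemma 2.** *There are an event $\Omega_n$ of probability at least $1-1/n$ and a data-dependent $\zeta^*=(x_1^*,\dots,x_A^*,\beta)$, with $\beta$ the true value, such that the following hold for large $n$. On $\Omega_n$,*
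$$
\|\hat X_1-X_1^0\|_{C^{s_0+1}[b,1-b]}\le C\rho+o(1),\qquad|\zeta^*-\zeta^0|\le C_0\rho .
$$
*Moreover, $E\{1_{\Omega_n}|\hat\Lambda-\Lambda(\zeta^*)|\}\le C\delta$, uniformly over $\mathcal M_\rho$.*

**Proof.** We have $s_0<r$ and $\|X-X^0\|_{C^{s_0+1}}\le C\rho$. Write $\mathcal K_b=b^{-1}\mathcal K(\cdot/b)$.

For $j\le s_0+1$, the standard deviation of $\hat X_1^{(j)}(t)$ is $O(b^{s_0+1-j}/\log n)$. Its mean differs from $(\mathcal K_b*X_1)^{(j)}(t)$ by $O(n^{-1}b^{-j-1})$. Apply Gaussian tail bounds on a grid of mesh $n^{-3}$, with a crude derivative bound between grid points. This gives an event $\Omega_n$ on which
$$
\hat X_1^{(j)}-(\mathcal K_b*X_1)^{(j)}=o(b^{s_0+1-j})
$$
uniformly on $[b,1-b]$. The first assertion follows. With $D=\hat X_1-X_1$, we also get $|D|\le Cb^{s_0+1}$ and $|D'|\le Cb^{s_0}$.

Let $B,B_0,B_1$ be the derivatives of $G$ in $x,v_0,v_1$ along the true path. They are bounded in $C^2$, since $r\ge3$ and $s_0\ge2$. Let $\Phi_B$ be the fundamental matrix of $B$. Put
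$$
x_a^*=X_2(T_a)+B_1(T_a)D(T_a).
$$
This satisfies the second assertion.

Let $\hat x$ solve (2.1) with input $\hat v$, starting from $x^*_a$ at $T_a$. Gronwall's inequality, Taylor expansion and integration by parts give, on $\Omega_n$,
$$
\hat x(t)-X_2(t)=B_1(t)D(t)+\int_{T_a}^t\Phi_B(t,u)(B_0+BB_1-B_1')(u)D(u)\,du+O(b^{2s_0}).
$$
The remainder is $O(n^{-1/2})$, because $s_0\ge2$.

Multiply by $H$ and average with the weight $w$ over any of the intervals of length $L_1$ used in Step 2. The linear part becomes $\int\chi D$ for a deterministic $\chi$. This function is $O(1/\ell_1)$ on that interval and $O(1)$ elsewhere, and its total variation is $O(1/\ell_1)$.

Since $\ell_1\ge n^{-1/(2r+3)}$ and $s_0<r$, the ratio $b/\ell_1$ tends to zero polynomially. Hence the variance of $\int\chi D$ is at most $C/(n\ell_1)=C\delta_0^2$.

For the mean, note that the derivative of order $s_0+1$ of $u\mapsto\int\chi(t)X_1(t-u)\,dt$ is Lipschitz with constant $C/\ell_1$. By the vanishing moments of $\mathcal K$,
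$$
\Big|E\int\chi D\Big|\le \frac{Cb^{s_0+2}}{\ell_1}+\frac C{nb}=C\delta_0(b/\ell_1)^{1/2}\log n+\frac C{nb}\le C\delta_0 .
$$

Each $\hat\Lambda_0(t)$ estimates the corresponding weighted average of $HX_2$ with root mean squared error $O(\delta_0)$. So each average entering $\hat\Lambda$ differs from its counterpart in $\Lambda(\zeta^*)$ by $O(\delta_0)$ in mean on $\Omega_n$. Taking $j$ differences gives an error $O\{\delta_0/(\ell_1\cdots\ell_j)\}=O(\delta_j)$, and $\delta_j\le\delta$. ∎

**Proof of Theorem 3.1.** Condition on data in $\Omega_n$. Define
$$
\Psi_0(t,z)=Hx,\qquad\Psi_{j+1}=\partial_t\Psi_j+(\partial_x\Psi_j)\,G\{t,x,\beta,\hat v(t)\}.
$$
A difference quotient is an average of a derivative. Therefore $\Lambda_j(t,z)$ is an average of $\Psi_j\{t+u,\phi_{t,t+u}(z)\}$ over a probability distribution of $u$ on $[0,(k+1)\kappa]$.

For $j\le k$, the matrix $\partial_z\Psi_j$ involves at most $k$ derivatives of $G$ and of $\hat X_1$. Since $k\le r$ and $k\le s_0+1$, each $\Lambda_j(t,\cdot)$ is uniformly Lipschitz. For the same reason,
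$$
\partial_\zeta\Lambda=J+O(\rho+\kappa)+o(1)
$$
on the ball used in (3.3). Take $\rho$ and $\kappa$ so small that $\|I-J^+\partial_\zeta\Lambda\|\le1/2$ there.

Let $\mathcal E_j$ bound the root mean squared error of $\tilde\Lambda^\nu_j$ over all starting points that can occur. Lemma 1 and (3.1) give $\mathcal E_0\le C\delta_0(m/\nu)^{r+1/2}$. Conditioning on the outer solver run in (3.2), and using the Lipschitz property, we get
$$
\mathcal E_j\le\frac{2\mathcal E_{j-1}+C\delta_{j-1}(m/\nu)^{r+1/2}}{L_j}.
$$
By induction, $\mathcal E_j\le C\delta_j(m/\nu)^{r+1/2}$.

The projection $\Pi$ fixes $\zeta^*$ and does not increase distances. So the update with index $i$ satisfies
$$
E|\zeta_{\rm new}-\zeta^*|\le\tfrac12E|\zeta-\zeta^*|+C|\hat\Lambda-\Lambda(\zeta^*)|+C\delta\,i^{2r+1}.
$$
Since $\sum_i2^{-i}i^{2r+1}<\infty$, the final conditional error is at most $C\{n^{-1}+|\hat\Lambda-\Lambda(\zeta^*)|+\delta\}$. Now apply Lemma 2. The complement of $\Omega_n$ contributes $O(1/n)$.

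The number of evaluations is at most
$$
C\sum_i(\nu_i+\log n)\le C(c_0m+\log^2n).
$$
This is at most $m$ for small $c_0$ and large $n$. Finally, $\delta\asymp\Delta(n,m)$. ∎

### A.2. The lower bound

We construct a prior with $k$ layers, one for each scale. A change in $\beta$ is hidden from the evaluations by a change in the coarsest layer. That change is hidden by the next layer, and so on. The last change is hidden by the measurement noise.

*Reduction.* Take $F=F^0+(0,u(t))$ and $X_1(0)=X_1^0(0)$. Let $z=(x,\beta)$ solve
$$
x'=G^0\{t,x,\beta,v^0(t)\}+u(t),\qquad z(0)=z^0(0)+\tau V(0),
$$
where $V$ is the curve in A4 and superscript $0$ denotes reference values. Set $\eta(t)=\Gamma^0\{t,x(t),\beta,v^0(t)\}$. Then $(X_1^0,x)$ solves (1.1), with $\beta=\beta^0+\tau V^\beta$, and
$$
\|\eta-\eta^0\|_{C^{r+1}}\le C(|\tau|+\|u\|_{C^r}).
$$
Since $s\le r+1$, this model belongs to $\mathcal M_\rho$ when $|\tau|+\|u\|_{C^r}$ is small. The law of the $Y_{1i}$ does not depend on $(u,\tau)$, so we include them in the random seed.

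If $m>n^{1/(2r+1)}$, take $u=0$ and $\tau\in\{0,cn^{-1/2}\}$. For small $c$ the two data distributions are within total variation distance $1/2$, so $R(n,m)\ge c'n^{-1/2}$. From now on $m\le n^{1/(2r+1)}$.

*The prior.* Put $h_j=\ell_j/m$. By (3.1),
$$
\delta_j=h_j^r/\sqrt m,\qquad h_j^{r+1}=\delta_{j-1}/\sqrt m. \tag{A.3}
$$
Also $h_1^{2r+3}=1/(nm^2)$, so $h_1\ge n^{-1/(2r+1)}$.

Let $\psi\ge0$ be smooth, even and zero outside $(-1,1)$, with $\sum_{i\in\mathbb Z}\psi(\cdot-i)=1$. Let $I$ be a multiple of $9m$ with $1/h_1+2\le I\le n$. For a small constant $\vartheta\in(0,1)$ and $1\le j\le k$, set
$$
\varphi_j(t)=\vartheta^jh_j^r\sum_{i=0}^{I-1}\sum_{l=0}^{k-1}\omega_{jil}\,(t/h_j-i)^l\,\psi(t/h_j-i).
$$
We call $j$ the *level* and $i$ the *index* of the coefficient $\omega_{jil}$. Constants $C$ below do not depend on $\vartheta$.

The coefficients are independent, with density proportional to $\exp(-Q)$ on $(-1,1)$, where $Q(x)=(1-x^2)^{-2}$. Direct calculation gives
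$$
|Q'|+Q''\le CQ^2,\qquad0\le Q''\le\tfrac14(Q')^2+C. \tag{A.4}
$$
Define
$$
f_k=\tau,\qquad f_{j-1}(t)=\int_0^t\varphi_j,\qquad g_j=\varphi_j-f_j\qquad(1\le j\le k).
$$

Let $V_k=V$ and $V_{j-1}=\mathcal AV_j-V_j'$ for $j=k,\dots,0$. By A4 and (A.1), $M_0V_j=0$ for $1\le j\le k$. For $j<k$ the $\beta$-component of $V_j$ is zero. We may therefore take
$$
u=\sum_{j=1}^kg_jV_{j-1}.
$$
For $|\tau|\le\vartheta^k\delta$, we have $\|u\|_{C^r}\le C\vartheta$ and $|\tau|+\|u\|_\infty\le Ch_k^r$. So the prior is supported in $\mathcal M_\rho$ when $\vartheta$ is small. An evaluation at time $t$ reveals at most $g_1(t),\dots,g_k(t)$.

*Linearization.* The curve $W=\sum_{j=0}^kf_jV_j$ satisfies
$$
W'-\mathcal AW=u-f_0V_{-1},\qquad W(0)=\tau V(0).
$$
Let $\Phi$ be the fundamental matrix of $\mathcal A$. Gronwall's inequality and Taylor expansion give
$$
Hx(t)-HX_2^0(t)=(\mathcal Tf_0)(t)+O(h_k^{2r}),
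$$
where
$$
(\mathcal Tf)(t)=f(t)M_0V_0(t)+\int_0^tM_0\Phi(t,t')V_{-1}(t')f(t')\,dt'.
$$

Since $r\ge2k$, Bernoulli's inequality gives $\gamma\ge1-(2k+1)/(2r+2)\ge1/2$. Hence $\delta^2\le\mu n^{-1/2}$, and
$$
\sqrt n\,h_k^{2r}=\sqrt n\,m\delta^2\le m\mu\to0 .
$$
Dropping the remainder thus changes the joint law of the coefficients and the data by $o(1)$ in total variation. We work in the resulting *linear experiment*, whose centered data are $(\mathcal Tf_0)(t_i)+\sigma\epsilon_{2i}$.

Let $\omega$ collect all coefficients and the noise vector $\epsilon=(\epsilon_{2i})_i$. Writing $\alpha$ for a triple $(j,i,l)$, its density is
$$
\pi\propto\exp(-\mathcal U),\qquad\mathcal U=\sum_\alpha Q(\omega_\alpha)+|\epsilon|^2/2 .
$$
Extended by zero, $\pi$ is smooth, and it and all its derivatives are rapidly decreasing.

*Active coefficients.* Divide $[0,1]$ into cells $[ih_1,(i+1)h_1]\cap[0,1]$. Let $S$ be a union of at most $m$ cells. Let $S^{(j)}$ be $S$ together with all gaps between its cells of length at most $2h_j$. Then
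$$
S\subset S^{(1)}\subset\dots\subset S^{(k)}.
$$

Call an index $i$ *active* at level $j$ if $((i-1)h_j,(i+1)h_j)$ meets $S^{(j)}$, and call its coefficients active as well. Such an interval meets exactly one component of $S^{(j)}$. Adding a cell to $S$ enlarges $S^{(j)}$ within an interval of length $5h_j$. So the active set grows with $S$, by at most seven indices per cell at each level.

Split the level-one indices into consecutive blocks of size $9m$. For a level-one coefficient $\alpha$, consider the following change: increase $\omega_\alpha$ by one, and adjust the coefficient $\omega_{1i0}$ at the last index of its block so that $\int_0^\infty\varphi_1$ is unchanged.

The resulting change $f_\alpha$ in $f_0$ is supported in an interval of length $10\ell_1$. By (A.3), it is bounded by $C\delta_0/\sqrt m$. Since $n\ell_1\delta_0^2=1$, the vector $\mathbf n_\alpha=-\sigma^{-1}((\mathcal Tf_\alpha)(t_i))_i$ satisfies
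$$
|\mathbf n_\alpha|\le C/\sqrt m. \tag{A.5}
$$
Define
$$
Z=1+\max_{\text{blocks }B}\frac1m\sum_{i\in B}Q(\omega_{1i0})^2+\max_\alpha|\langle\epsilon,\mathbf n_\alpha\rangle|,\qquad\Xi(S)=\sum_{\alpha\text{ active for }S}Q'(\omega_\alpha)^2 .
$$

We claim that
$$
EZ^2\le C. \tag{A.6}
$$
The Gaussian maximum has second moment $O(\log n/m)$ by (A.5). For the block maximum, note that $P(Q(\omega_\alpha)>x)\le C\exp(-x)$, and truncate $Q^2$ at $y_n=(10\log n)^2$. The total excess over all indices has second moment $o(1)$. A truncated block sum $\Sigma$ satisfies $E\exp(\Sigma/y_n)\le\exp(Cm/y_n)$. Therefore
$$
P\{\max_B\Sigma>Cm+y_n(\log n+x)\}\le\exp(-x).
$$
As $y_n\log n\le100m$, this proves (A.6).

**Lemma 3.** *Let $S$ be a union of at most $m$ cells.*

*(i) There is a nonrandom vector $\mathbf a=\mathbf a(S)$ such that, for every real $\lambda$, replacing $(\omega,\tau)$ by $(\omega+\lambda\mathbf a,\tau+\lambda\vartheta^k\delta)$ preserves the data and all $g_j$ on $S$. It satisfies*
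$$
\partial_{\mathbf a}^2\mathcal U\le C\{\Xi(S)/m+Z\}.
$$

*(ii) For each inactive coefficient $\alpha$, there is a nonrandom vector $\mathbf a=\mathbf a(S,\alpha)$, with $\alpha$th entry one, such that translation of $\omega$ along $\mathbf a$ preserves the data and all $g_j$ on $S$ with $\tau$ fixed. It satisfies*
$$
|\partial_{\mathbf a}\mathcal U-Q'(\omega_\alpha)|^2\le C\{\vartheta^2\Xi(S)/m+Z^2\}.
$$

**Proof.** Write a dot for the change in a function. We use two operations.

*Passing down one level.* Suppose that on each component $P$ of $S^{(j)}$, the change $\dot f_j$ agrees with a polynomial $p_P$ of degree at most $k-j$. Suppose also that $|p_P|\le\Theta\delta_j$ within distance $2h_j$ of $P$.

For each active index whose bump meets $P$, change its coefficients so that its contribution to $\dot\varphi_j$ is $p_P(t)\psi(t/h_j-i)$. By equivalence of norms on polynomials and (A.3), each coefficient changes by at most
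$$
C\Theta\vartheta^{-j}/\sqrt m. \tag{A.7}
$$
The partition of unity gives $\dot\varphi_j=\dot f_j$ on $S^{(j)}$, so $g_j$ is preserved there.

At most $7m$ indices are active, so $|\dot f_{j-1}|\le C\Theta\delta_j\ell_j=C\Theta\delta_{j-1}$. On $P$, which has length at most $5\ell_j$, the function $\dot f_{j-1}$ is a primitive of $p_P$. Hence, if $j\ge2$, the hypothesis holds at level $j-1$ with $C\Theta$ in place of $\Theta$.

*Absorbing the last change in the noise.* Suppose that the level-one changes made so far have absolute sum $c_B$ in block $B$. Choose $m$ inactive indices in $B$ whose coefficients have not been changed. This will be possible because at most $7m+1$ indices are excluded.

Change the coefficients $\omega_{1i0}$ at those indices equally, so that the block contributes zero to $\int_0^\infty\dot\varphi_1$. Each of these balancing changes is at most $Cc_B/m$, and none affects $g_1$ on $S$.

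Let $c_\alpha$ now denote all the level-one changes. Then
$$
\dot f_0=\sum_\alpha c_\alpha f_\alpha,\qquad\sum_\alpha|c_\alpha|\le C\sum_Bc_B .
$$
Changing $\epsilon$ by $\sum_\alpha c_\alpha\mathbf n_\alpha$ restores the data.

For (i), start with $\dot f_k=\vartheta^k\delta$, so that $\Theta=\vartheta^k$. Pass down through all levels and absorb the last change. By (A.7), active coefficients change by at most $C/\sqrt m$. Thus $\sum_Bc_B\le C\sqrt m$, and the change in $\epsilon$ has bounded norm by (A.5). Using (A.4),
$$
\partial_{\mathbf a}^2\mathcal U\le\frac Cm\{\Xi(S)+m\}+C\sum_B\frac{c_B^2}{m^2}\,mZ+C\le C\{\Xi(S)/m+Z\}.
$$

For (ii), increase $\omega_\alpha$ by one, and let $j$ be its level. Its bump vanishes on $S^{(j)}$, so $g_j,\dots,g_k$ are preserved on $S$. If $j=1$, go directly to the absorption step.

If $j\ge2$, then $\dot f_{j-1}$ is constant on each component of $S^{(j-1)}$. By (A.3) it is bounded by $C\vartheta^j\delta_{j-1}/\sqrt m$. Pass down from level $j-1$ with $\Theta=C\vartheta^j/\sqrt m$, and then absorb. By (A.7), each active coefficient changes by at most $C\vartheta/m$.

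In both cases $\sum_Bc_B\le C$. Hence (A.4) and the definition of $Z$ give
$$
|\partial_{\mathbf a}\mathcal U-Q'(\omega_\alpha)|\le\frac{C\vartheta}m\sum_{\alpha'\text{ active}}|Q'(\omega_{\alpha'})|+CZ .
$$
The Cauchy–Schwarz inequality completes the proof. ∎

Now fix a procedure and its seed. We may assume that it makes exactly $m$ evaluations and is defined measurably for all real inputs. Let $S_l$ be the union of the cells containing its first $l$ evaluation times, with a fixed rule at cell endpoints.

The procedure might use the data to seek coefficients near $\pm1$, where $Q'$ is large. The next lemma shows that it cannot do so effectively. This is what avoids a logarithmic loss.

**Lemma 4.** *If $\vartheta$ is sufficiently small, then $E\,\Xi(S_m)\le Cm$ in the linear experiment, for every $\tau$.*

**Proof.** Consider an event $\mathcal B=\{S_l=S,\ S_{l+1}=S'\}$ and a coefficient $\alpha$ that is active for $S'$ but not for $S$. Translation along $\mathbf a=\mathbf a(S,\alpha)$ preserves the data and all answers at times in $S$. By induction it preserves the first $l+1$ evaluation points. So $\mathcal B$ is a union of lines parallel to $\mathbf a$.

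Integration along these lines gives
$$
\int_{\mathcal B}\partial_{\mathbf a}\{Q'(\omega_\alpha)\pi(\omega)\}\,d\omega=0 .
$$
Write $\mathcal R=\partial_{\mathbf a}\mathcal U-Q'(\omega_\alpha)$. By (A.4),
$$
E\,1_{\mathcal B}Q'(\omega_\alpha)^2=E\,1_{\mathcal B}\{Q''(\omega_\alpha)-Q'(\omega_\alpha)\mathcal R\}\le E\,1_{\mathcal B}\{\tfrac12Q'(\omega_\alpha)^2+C+\mathcal R^2\}.
$$
On $\mathcal B$ we have $\Xi(S)\le\Xi(S_m)$. Lemma 3(ii) therefore yields
$$
E\,1_{\mathcal B}Q'(\omega_\alpha)^2\le C\,E\,1_{\mathcal B}\{\vartheta^2\Xi(S_m)/m+Z^2\}.
$$

Sum over $l,S,S'$ and $\alpha$. In every realization at most $7k^2m$ coefficients become active, each exactly once. With (A.6), this gives
$$
E\,\Xi(S_m)\le C\vartheta^2E\,\Xi(S_m)+Cm .
$$
The left side is finite, since there are finitely many coefficients. Choosing $C\vartheta^2\le1/2$ proves the lemma. ∎

**Proof of Theorem 3.2.** Let $P_\lambda$ be the law of the transcript, consisting of the data, evaluation points and answers, in the linear experiment with $\tau=\lambda\vartheta^k\delta$. For a measurable set $\mathcal D$ of transcripts, let $\mathcal D_S$ be the set of $\omega$ for which, at $\tau=0$, the transcript lies in $\mathcal D$ and $S_m=S$.

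By Lemma 3(i) and induction over the evaluations, the corresponding set at parameter $\lambda$ is exactly $\mathcal D_S+\lambda\mathbf a(S)$. Thus
$$
P_\lambda(\mathcal D)=\sum_S\int_{\mathcal D_S}\pi\{\omega+\lambda\mathbf a(S)\}\,d\omega. \tag{A.8}
$$
The sum is finite, and we may differentiate under the integrals.

First let $\mathcal D$ be the set of all transcripts, so that the left side of (A.8) is one. Differentiate twice, and write $\mathbf a=\mathbf a(S_m)$. By Lemma 3(i), Lemma 4 and (A.6),
$$
E_\lambda(\partial_{\mathbf a}\mathcal U)^2=E_\lambda\,\partial_{\mathbf a}^2\mathcal U\le C .
$$
For general $\mathcal D$, one differentiation now gives
$$
\Big|\frac d{d\lambda}P_\lambda(\mathcal D)\Big|\le E_\lambda|\partial_{\mathbf a}\mathcal U|\le C .
$$
So the total variation distance between $P_0$ and $P_\lambda$ is at most $C\lambda$, uniformly in the procedure and its seed.

Fix $\lambda\in(0,1]$ with $C\lambda\le1/4$. Restoring the linearization remainder, the two laws of seed and transcript in the original experiment are within distance $1/2$ for large $n$. Both priors are supported in $\mathcal M_\rho$, and their values of $\beta$ differ by $\lambda\vartheta^k\delta V^\beta$. Le Cam's two-point inequality gives
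$$
R(n,m)\ge\tfrac14\lambda\vartheta^k|V^\beta|\,\delta=c\,\Delta(n,m).\qquad∎
$$
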